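# The exact worst-case rate of least $p$th minimax optimization with finite $p$, and a faster choice of levels

Claude

*Autonomous unpublished manuscript*

Charalambous and Bandler showed that a non-linear minimax problem can be solved by a sequence of least $p$th optimizations in which $p>1$ stays fixed and only a level changes. They gave no rate. We keep their assumptions, which do not include convexity, and suppose that each least $p$th problem is solved globally. For $m\ge2$ functions, the worst-case convergence factor of their first algorithm is shown to be exactly the root $\rho\in(0,1)$ of

$$(m-1)\bigl(1-\rho^{p/(p+1)}\bigr)^{p+1}+(1+\rho)^{-p}=1 .$$

That of their second algorithm, with constant parameter $\lambda$, is $\max(\rho,1-\lambda)$. A third algorithm, using the same subproblem, has factor at most $(1-m^{-1/p})/2$, which is always below both $\rho$ and $1/2$. No deterministic rule that chooses levels and weights from information at earlier minimizers can improve this factor by a ratio of more than $5/2$, and the possible ratio tends to one as $m$ or $p$ grows. On convex problems with locally Lipschitz gradients the levels of the third algorithm converge quadratically, with no non-degeneracy assumption.

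## 1. Introduction

Charalambous and Bandler (1976) gave two algorithms for minimizing the largest of $m$ non-linear functions by least $p$th optimization with a fixed finite $p$. Their main results (Theorems 3.2 and 3.5 of that paper) state that the resulting maxima tend to the minimax value. Three lines of work bear most closely on the speed of such methods.

The first is the method of centres (Huard 1967, Fiacco and McCormick 1967), of which the first algorithm of Charalambous and Bandler is a version. Linear rates for methods of centres are known under additional hypotheses such as convexity (Mifflin 1976).

The second changes the rule for the level. Kowalik *et al.* (1969) used a tangent step in the related method of Morrison (1968). Bandler *et al.* (1976) used lower estimates of the minimax value in least $p$th design, and Charalambous (1979) accelerated the least $p$th method by adjusting weights.

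The third treats the choice of level as the search for a root of a convex or concave function. Aravkin *et al.* (2019) analyse Newton and secant steps from this point of view, and note quadratic convergence when that function is smooth with non-zero slope at the root. For slopes bounded away from zero and infinity, Wang *et al.* (2027) show that the best worst-case error after $r$ evaluations is $\exp(-r\log r+O(r))$, with faster rates when the function is smoother. These results do not apply to non-convex minimax problems.

This paper treats the non-convex case, with subproblems solved globally. We find the exact worst-case factors of both original algorithms for every $m$ and $p$ (Theorem 3.3). We then give an algorithm with a strictly smaller factor (Theorem 3.5), and a nearly matching lower bound which also covers adjustable weights (Theorems 3.7 and 3.8). For smooth convex problems we obtain quadratic convergence without assuming anything about the optimal value of the subproblem as a function of the level (Theorem 3.6).

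## 2. The problem

Let $f_i(\phi)$, $i\in I=\{1,\dots,m\}$, be real functions of $\phi\in\mathbb R^k$, where $m\ge2$. Write $f=(f_1,\dots,f_m)$ and

$$M_f(\phi)=\max_{i\in I}f_i(\phi),\qquad M^*=\min_\phi M_f(\phi).$$

### 2.1. *Assumptions*

As in Charalambous and Bandler (1976), we assume that

(*a*) $M_f$ is bounded below;

(*b*) every set $\{\phi : M_f(\phi)\le c\}$ is bounded;

(*c*) every $f_i$ is continuously differentiable.

A minimizer always means an exact global minimizer. The convergence proofs of that paper also compare minimizers with distant points in this way.

### 2.2. *Definitions*

Fix $1<p<\infty$ and put

$$\kappa=m^{1/p},\qquad \alpha=1-1/\kappa,\qquad \theta=p/(p+1).$$

With $x_+=\max(x,0)$, the least $p$th objective at level $\xi$ is

$$U(\phi,\xi)=\begin{cases}\Bigl(\sum_i (f_i(\phi)-\xi)_+^p\Bigr)^{1/p}, & M_f(\phi)\ge\xi,\\[2mm] -\Bigl(\sum_i(\xi-f_i(\phi))^{-p}\Bigr)^{-1/p}, & M_f(\phi)<\xi .\end{cases}\tag{1}$$

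Let $\Sigma=\{v\in\mathbb R^m: v_i\ge0,\ \sum_i v_i=1\}$. Where $U\ne0$, define multipliers $u\in\Sigma$ and a number $L$ by

$$u_i\propto\begin{cases}(f_i(\phi)-\xi)_+^{p-1}, & U>0,\\ (\xi-f_i(\phi))^{-p-1}, & U<0,\end{cases}\qquad L=\sum_i u_if_i(\phi).\tag{2}$$

The $r$th level is $\xi^r$, and $\phi^r$ is a minimizer of $U(\cdot,\xi^r)$. The corresponding values of (1) and (2) are $U_r$ and $L_r$. The two errors are

$$t_r=|\xi^r-M^*|,\qquad E_r=M_f(\phi^r)-M^* .$$

The *factor* of a run is $\limsup_r E_r^{1/r}$, or zero if the run stops at a solution. The *worst-case factor* of an algorithm is the supremum of this number over all problems with $m$ functions satisfying (*a*)–(*c*), all starting points and all choices among tied minimizers.

The function

$$\Psi(z)=(m-1)(1-z^\theta)^{p+1}+(1+z)^{-p}\tag{3}$$

decreases strictly on $[0,1]$ from $m$ to $2^{-p}$. We define $\rho\in(0,1)$ by $\Psi(\rho)=1$.

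Inequalities between vectors are componentwise, and $\mathbf 1=(1,\dots,1)$.

## 3. The algorithms

### 3.1. *Algorithms* 1 *and* 2

These are the algorithms of Charalambous and Bandler. Both start from $\xi^1=\min[0,M_f(\phi^0)]$. Algorithm 1 sets

$$\xi^{r+1}=M_f(\phi^r).\tag{4}$$

Algorithm 2 uses (4) when $U_r<0$. When $U_r>0$ it sets

$$\xi^{r+1}=(1-\lambda)\xi^r+\lambda M_f(\phi^r),\tag{5}$$

where we take $\lambda\in(0,1)$ to be constant. We stop either algorithm only if $U_r=0$, in which case $\phi^r$ is a minimax solution.

### 3.2. *Algorithm* 3

(1) Choose any $\xi^1$. Set $l_0=-\infty$, $h_0=+\infty$ and $r=1$.

(2) Find a minimizer $\phi^r$ of $U(\cdot,\xi^r)$.

(3) Set

$$l_r=\max\bigl[l_{r-1},\ \xi^r+\min(U_r/\kappa,\ \kappa U_r)\bigr],\qquad h_r=\min[h_{r-1},M_f(\phi^r)],\qquad \Delta_r=h_r-l_r .$$

(4) If $\Delta_r\le\eta$, stop and return the best point found.

(5) If

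$$\Delta_r\le r(\alpha/2)^{r-1}\Delta_1,\tag{6}$$

let $\xi^{r+1}$ be the point of $[l_r,h_r]$ nearest to $L_r$. Otherwise let $\xi^{r+1}=(l_r+h_r)/2$. Increase $r$ by one and return to step 2.

In the analysis the tolerance $\eta$ is zero.

### 3.3. *Comments*

Lemma 3.1 below shows at once that a step of Algorithm 1 from a level above $M^*$ multiplies the error by at most $\alpha=1-m^{-1/p}$. That estimate has the wrong order in $m$. For fixed $p$ and $m\to\infty$, equation (3) gives

$$1-\rho\sim\frac{p+1}{p}\Bigl(\frac{1-2^{-p}}{m}\Bigr)^{1/(p+1)} .$$

The worst-case number of optimizations per correct digit therefore grows like $m^{1/(p+1)}$, and not like $m^{1/p}$. For Algorithm 3 it is asymptotically less than $\log_2 10$, whatever $m$ and $p$ may be.

The components of Algorithm 3 have precedents. The number $L_r$ is the zero of the tangent to $U(\phi^r,\cdot)$ at $\xi^r$, so it is the Newton step of the work cited in §1. A bracket obtained from slope bounds is used as a stopping test by Wang *et al.* (2027). Allowing fast steps while the bracket keeps up with a bisection schedule is an idea of Oliveira and Takahashi (2020).

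### 3.4. *Convergence proofs for Algorithms* 1 *and* 2

*Lemma* 3.1

For each $\xi$ the function $U(\cdot,\xi)$ has a minimizer $\phi$. Put $V=U(\phi,\xi)$ and $t=|\xi-M^*|$. Then $M_f(\phi)\le\xi+V$, and

$$t\le V\le\kappa t\quad\text{if }\xi\le M^*,\qquad\qquad -t\le V\le-t/\kappa\quad\text{if }\xi\ge M^* .$$

Hence $M_f(\phi)-M^*$ is at most $(\kappa-1)t$ in both cases, and at most $\alpha t$ in the second.

*Proof*

At any point put $M=M_f-\xi$. Comparing the sums in (1) with their largest terms gives $M\le U\le\kappa M$ if $M\ge0$, and $M\le U\le M/\kappa$ if $M<0$. These are Lemmas 3.1 and 3.4 of Charalambous and Bandler. Thus $U(\cdot,\xi)$ is continuous with bounded level sets, and has a minimizer. The lower bounds on $V$ follow from $U\ge M$, and the upper bounds from evaluating $U$ at a minimax solution. ∎

*Lemma* 3.2

In Lemma 3.1 let $\xi\ne M^*$. Put $N(v)=(\sum_i v_i^q)^{1/q}$, where $q=p/(p-1)$ if $\xi<M^*$ and $q=\theta$ if $\xi>M^*$. Then

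$$\sum_i v_i(f_i(\phi)-\xi)\le N(v)V\quad\text{for all }v\in\Sigma,\text{ with equality at }v=u,\tag{7}$$

and

$$\sum_i u_i\nabla f_i(\phi)=0,\qquad \sum_i u_i\bigl(M_f(\phi)-f_i(\phi)\bigr)\le\kappa t .\tag{8}$$

If the $f_i$ are convex, then $L=\min_\psi\sum_i u_if_i(\psi)\le M^*$.

*Proof*

For $\xi<M^*$, (7) is Hölder's inequality with its case of equality. For $\xi>M^*$ put $s_i=\xi-f_i(\phi)>0$. Hölder's inequality gives

$$\sum_i v_i^\theta=\sum_i (v_is_i)^\theta(s_i^{-p})^{1-\theta}\le\Bigl(\sum_i v_is_i\Bigr)^\theta\Bigl(\sum_i s_i^{-p}\Bigr)^{1-\theta},$$

with equality when $v_i\propto s_i^{-p-1}$. This is (7).

Since $V\neq0$, the gradient of $U$ exists at $\phi$ and is a positive multiple of $\sum_i u_i\nabla f_i$, which must therefore vanish. The second sum in (8) equals $M_f(\phi)-L$. If $V>0$ then $L\ge\xi$, so the sum is at most $V\le\kappa t$. If $V<0$ it is at most $\xi-L=N(u)|V|\le\kappa t$, because $N\le\kappa$ on $\Sigma$.

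In the convex case the stationary point $\phi$ minimizes $\sum_i u_if_i$, and this function nowhere exceeds $M_f$. ∎

By (8), each bound on $t_r$ below also bounds the violation of the necessary conditions for a minimax optimum.

*Lemma* 3.3

If $s,d>0$ and $0<\nu<1$, then

$$(s+d)^{-p}\le\nu^{p+1}s^{-p}+(1-\nu)^{p+1}d^{-p},$$

with equality when $\nu=s/(s+d)$.

*Proof*

Apply the convexity of $x^{-p}$ to $s+d=\nu\,\dfrac s\nu+(1-\nu)\dfrac d{1-\nu}$. ∎

*Theorem* 3.1

Suppose that $\xi^j>M^*$ and that (4) is used from step $j$ onwards. Then

$$E_r\le4\kappa\,\rho^{\,r-j}\,t_j\qquad\text{for } r\ge j .$$

*Proof*

By (4), $E_r=t_{r+1}$, and we may assume that this is positive. All the levels $\xi^j,\dots,\xi^{r+1}$ then exceed $M^*$. For $j\le n\le r+1$ put

$$s_i^n=\xi^n-f_i(\phi^n)>0,\qquad d_n=\min_i s_i^n=\xi^n-\xi^{n+1},\qquad B_n=\sum_i (s_i^n)^{-p}.$$

Let $\omega=\rho(1+\rho)^{-p-1}\in(0,1)$, and define

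$$W_n=B_n-(1-\omega)d_n^{-p}.$$

Thus $W_n$ is the sum $B_n$ with one largest term multiplied by $\omega$.

Let $n\le r$. Since $U(\phi^n,\xi^n)\le U(\phi^{n+1},\xi^n)$,

$$B_n\le\sum_i (s_i^{n+1}+d_n)^{-p}.\tag{9}$$

Choose one index with $s_i^{n+1}=d_{n+1}$, and apply Lemma 3.3 to its term with $\nu=\rho/(1+\rho)$. The two coefficients are

$$\nu^{p+1}=\rho^p\omega,\qquad (1-\nu)^{p+1}=(1+\rho)^{-p}-\omega .$$

Apply the lemma to the other $m-1$ terms with $\nu=\rho^\theta$. The coefficients are then $\rho^p$ and $(1-\rho^\theta)^{p+1}$. Adding, we obtain from (9)

$$B_n\le\rho^pW_{n+1}+(\Psi(\rho)-\omega)\,d_n^{-p}.$$

Since $\Psi(\rho)=1$, this says that

$$W_n\le\rho^pW_{n+1}.\tag{10}$$

Now $W_j\ge\omega d_j^{-p}\ge\omega t_j^{-p}$. By Lemma 3.1, $W_{r+1}\le B_{r+1}=|U_{r+1}|^{-p}\le m\,t_{r+1}^{-p}$. Repeated use of (10) gives

$$t_{r+1}\le\kappa\,\omega^{-1/p}\rho^{\,r+1-j}\,t_j .$$

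Finally, $\rho\,\omega^{-1/p}=\rho^{1-1/p}(1+\rho)^{1+1/p}\le4$. ∎

The next lemma turns a list of function values into a smooth problem.

*Lemma* 3.4

Let $y^0,y^1,\dots$ and $y^\infty$ be vectors in $\mathbb R^m$ with $\|y^j-y^\infty\|=O(\tau^j)$ for some $0<\tau<1$. There is a $C^\infty$ map $f:\mathbb R\to\mathbb R^m$ satisfying (*a*)–(*c*) such that

(i) $f=y^j$ in a neighbourhood of $x_j=1/(j+1)$, and $f(0)=y^\infty$;

(ii) for each $\phi$ there is a $j\in\{0,1,\dots,\infty\}$ with $f(\phi)\ge y^j$.

*Proof*

Take a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Let $\bar y^j$ be the componentwise maximum of $y^j$ and $y^{j+1}$. On $[x_{j+1},x_j]$ put $x=(\phi-x_{j+1})/(x_j-x_{j+1})$ and

$$f(\phi)=y^{j+1}+\chi(2x)(\bar y^j-y^{j+1})+\chi(2x-1)(y^j-\bar y^j).$$

This is at least $y^{j+1}$ for $x\le1/2$, and at least $y^j$ for $x\ge1/2$. Put $f=y^0+(\phi-1)\chi(\phi-1)\mathbf 1$ for $\phi\ge1$, and $f=y^\infty+|\phi|\chi(|\phi|)\mathbf 1$ for $\phi\le0$.

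Only smoothness at $0$ needs checking. For each $n\ge0$ the $n$th derivative of $f-y^\infty$ is $O(j^{2n}\tau^j)$ on $[x_{j+1},x_j]$. It therefore tends to zero as $\phi\downarrow0$, and so $f$ is $C^\infty$. ∎

Both $M_f$ and $U$ are non-decreasing in each $f_i$. For such a problem their minimum values can therefore be found by comparing the vectors $y^j$ alone.

*Theorem* 3.2

For each $0<z\le\rho$ there is a $C^\infty$ problem in one variable, satisfying (*a*)–(*c*), on which Algorithms 1 and 2 have a run with $E_r=z^r$ for all $r$. If $z<\rho$, this holds for every choice of minimizers.

*Proof*

Let $\nu=z^\theta>z$, and define $a>0$ by $1+az^2=(1-z)/(1-\nu)$. Put

$$F(x)=(1-x)^{-p}+(m-1)(1+ax)^{-p},\qquad 0\le x<1 .$$

Lemma 3.3 holds with equality for $s=z(1+az)$ and $d=1-z$. Hence

$$(1+az^2)^{-p}=(1+az)^{-p}+(1-\nu)^{p+1}(1-z)^{-p},$$

and so

$$F(z^2)-F(z)=(1-z)^{-p}(\Psi(z)-1)\ge0 .$$

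Since $F$ is convex, it follows that

$$F(x)\ge F(z)\qquad\text{for }0\le x\le z^2,\tag{11}$$

with strict inequality if $z<\rho$.

Apply Lemma 3.4 to $y^j=-\mathbf 1+z^j(1,-a,\dots,-a)$ and $y^\infty=-\mathbf 1$. Then $M^*=-1$, and the starting point $\phi^0=1$ gives $\xi^1=0$.

Suppose that $\xi^r=-1+z^{r-1}$. The vectors $y^j$ with $j<r$ give $U\ge0$. For $r\le j\le\infty$,

$$\sum_i(\xi^r-y_i^j)^{-p}=z^{-(r-1)p}F(z^{j-r+1}).$$

By (11), $x_r$ is a minimizer. Choosing it gives $\xi^{r+1}=-1+z^r$, which completes the induction.

If $z<\rho$, every $y^j$ other than $y^r$ gives a strictly larger value of $U$. Where $U$ is negative it increases strictly with each $f_i$, so every minimizer has $f=y^r$. ∎

*Theorem* 3.3

The worst-case factor of Algorithm 1 is $\rho$. That of Algorithm 2, with constant $\lambda$, is $\max(\rho,1-\lambda)$.

*Proof*

In Algorithm 1 we have $\xi^2\ge M^*$, so the first statement follows from Theorems 3.1 and 3.2.

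If a level of Algorithm 2 exceeds $M^*$, then (4) is used from that point onwards and the factor is at most $\rho$. If all levels are below $M^*$, then (5) gives $t_{r+1}\le(1-\lambda)t_r$, while $E_r\le(\kappa-1)t_r$. This proves the upper bound.

The value $\rho$ is attained by Theorem 3.2. To approach $1-\lambda$, take $f_1=1+\phi$ and $f_2=\dots=f_m=1-a\phi$, with $a>1/(m-1)$. Here $M^*=1$ and $\xi^1=0$. The minimizer at level $1-t$ is $\phi=\epsilon t$, where

$$\epsilon=\frac{b-1}{1+ab}>0,\qquad b=((m-1)a)^{1/(p-1)}.$$

As $a\downarrow1/(m-1)$ we have $\epsilon\to0$. For small $\epsilon$ we get $E_r=\epsilon t_r$ and $t_{r+1}=(1-\lambda-\lambda\epsilon)t_r$ for all $r$. ∎

For comparison we record what the usual duality argument gives on convex problems.

*Theorem* 3.4

Let $\rho_c\in(0,1)$ solve $(m-1)p^p(1-\rho_c)^{p+1}=(p+1)^{p+1}\rho_c$. If the $f_i$ are convex and $\xi^r>M^*$, then $E_r\le\rho_ct_r$. There is an affine problem on which equality holds at every such level.

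*Proof*

Put $s_i=(\xi^r-f_i(\phi^r))/t_r$ and $z=E_r/t_r$, so that $\min_i s_i=1-z$. The inequality $L_r\le M^*$ reads $\sum_i(s_i-1)s_i^{-p-1}\ge0$. The function $(s-1)s^{-p-1}$ is greatest at $s=1+1/p$. Therefore

$$z(1-z)^{-p-1}\le(m-1)p^p(p+1)^{-p-1},$$

which gives $z\le\rho_c$.

For $f_1=-1+\phi$ and $f_2=\dots=f_m=-1-\phi/(p\rho_c)$, the point $\phi=\rho_ct$ is stationary for the strictly convex function $\sum_i(t-1-f_i)^{-p}$. It is thus the minimizer at level $-1+t$. ∎

### 3.5. *Convergence proofs for Algorithm* 3

*Lemma* 3.5

We have $l_r\le M^*\le h_r$ and $\Delta_r\le(\kappa-1)t_r$. Moreover,

$$\Delta_{r+1}\le\alpha\max(h_r-\xi^{r+1},\ \xi^{r+1}-l_r).\tag{12}$$

*Proof*

By Lemma 3.1,

$$\xi^r+\min(U_r/\kappa,\kappa U_r)\le M^*\le M_f(\phi^r)\le\xi^r+U_r ,$$

and the two outer terms differ by at most $(\kappa-1)t_r$. This proves the first two statements.

Write $\xi=\xi^{r+1}$ and $V=U_{r+1}$. If $V\ge0$, put $x=\min(h_r-\xi,V)$. Then $h_{r+1}\le\xi+x$ and $l_{r+1}\ge\xi+x/\kappa$. If $V<0$, put $x=\min(\xi-l_r,\kappa|V|)$. Then $l_{r+1}=\xi-x$ and $h_{r+1}\le\xi-x/\kappa$. In both cases $\Delta_{r+1}\le\alpha x$. ∎

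*Lemma* 3.6

For all $m\ge2$ and $p>1$ we have $\alpha/2<\rho$.

*Proof*

Put $z=\alpha/2$, so that $(1-2z)^p=1/m$, and let

$$Q=\frac{1-(1+z)^{-p}}{1-(1-2z)^p}.$$

We must show that $\Psi(z)>1$, which is equivalent to $z^\theta+(1-2z)^\theta Q^{1-\theta}<1$. For any $c>0$, Hölder's inequality bounds the left side by $(cz+1-2z)^\theta(c^{-p}+Q)^{1-\theta}$. Taking $c=2$ or $c=1$, we see that either of the following is sufficient:

$$\text{(A)}\quad Q<1-2^{-p},\qquad\qquad\text{(B)}\quad(1-z)^p(1+Q)<1 .$$

Let $p\ge2$. Since $(1+z)^2(1-2z)<1$, we have $(1+z)^{-p}>m^{-1/2}$, and so $Q<\sqrt m/(\sqrt m+1)$. If $m\le9$ this gives (A). If $m>9$, use the convexity bound $(1-z)^p\le(1+1/m)/2$. Then (B) follows from $2\sqrt m+1\le m$.

Let $p<2$. For fixed $z$, the number $Q$ is the fraction of the integral of $((1+z)x)^{p-1}$ over $[1-2z,1]$ that comes from $x\ge1/(1+z)$. This fraction increases with $p$, so

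$$Q\le\frac{2+z}{4(1+z)^2(1-z)} .$$

If $z\le1/3$ the right side is at most $1/2$, because $2z+2z^2\le1$, and (A) holds. If $z>1/3$ then $(1-z)Q\le21/64<z$, and (B) holds. ∎

*Theorem* 3.5

Under (*a*)–(*c*), Algorithm 3 satisfies

$$\min_{1\le j\le r}E_j\le\Delta_r\le2r(\alpha/2)^{r-1}\Delta_1,\qquad t_{r+1}\le\Delta_r,\qquad E_{r+1}\le(\kappa-1)\Delta_r .$$

Its worst-case factor is therefore at most $\alpha/2$, which is less than both $\rho$ and $1/2$.

*Proof*

We may assume $\Delta_1>0$. Put $S_r=\Delta_r/((\alpha/2)^{r-1}\Delta_1)$, so that $S_1=1$ and test (6) reads $S_r\le r$. If the test holds, (12) gives $S_{r+1}\le2S_r\le2r$. If it fails, the midpoint is used and (12) gives $S_{r+1}\le S_r$. Hence $S_r\le2r$ for all $r$. The remaining statements follow from Lemmas 3.1, 3.5 and 3.6. ∎

For convex problems we use the theorem of Hoffman (1952). It states that the distance from a point to the non-empty solution set of a fixed finite system of linear equations and inequalities is at most a constant times the largest violation of the system at that point. Its use to obtain error bounds without uniqueness is standard (Luo and Tseng 1992).

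*Lemma* 3.7

Let the $f_i$ be convex with locally Lipschitz gradients. In the notation of Lemma 3.2, there is a constant $C$, depending only on the problem and on $p$, such that

$$0\le M^*-L\le\begin{cases}Ct^2,&\xi<M^*,\\ Ct^{2/(2-\theta)},&\xi>M^*.\end{cases}$$

*Proof*

Put $e=M^*-L$, which is non-negative by Lemma 3.2. Fix a minimax solution $\phi^*$, and for $v\in\Sigma$ put

$$A(v)=\sum_i v_i(M^*-f_i(\phi^*))\ge0,\qquad g(v)=\sum_i v_i\nabla f_i(\phi^*).$$

The necessary conditions for a minimax optimum say that the polytope $\Lambda=\{v\in\Sigma:A(v)=0,\ g(v)=0\}$ is non-empty.

Let $K>0$ bound both the norms and the Lipschitz constants of the $\nabla f_i$ on the unit ball about $\phi^*$. By Lemma 3.2,

$$L\le\sum_i u_if_i\bigl(\phi^*-g(u)/K\bigr)\le M^*-A(u)-\|g(u)\|^2/(2K).$$

Thus $A(u)\le e$ and $\|g(u)\|^2\le2Ke$. Since $A$ is bounded on $\Sigma$, Hoffman's theorem gives a $v\in\Lambda$ with $\|u-v\|\le C_1\sqrt e$.

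The convex function $\sum_i v_if_i$ has minimum value $M^*$. By (7), $M^*-\xi\le N(v)V$ and $L-\xi=N(u)V$. Subtracting,

$$e\le\kappa t\,|N(v)-N(u)| .$$

On $\Sigma$ the function $N$ is Hölder continuous, with exponent $\gamma=1$ if $\xi<M^*$ and $\gamma=\theta$ if $\xi>M^*$. Hence $e\le C_2\,t\,e^{\gamma/2}$, and the result follows. ∎

*Theorem* 3.6

Let the $f_i$ satisfy (*a*)–(*c*) and be convex with locally Lipschitz gradients. Then either Algorithm 3 stops at a minimax solution, or there is a constant $C$ such that

$$t_{r+1}\le Ct_r^2\qquad\text{for all large }r .$$

Since $E_r\le(\kappa-1)t_r$, the errors $E_r$ then converge R-quadratically.

*Proof*

Suppose that the algorithm does not stop. By Theorem 3.5, $0<t_r\le\Delta_{r-1}\to0$. Test (6) holds infinitely often, because $S_r$ does not increase while it fails.

Suppose that it holds at step $r$. As $L_r\le M^*$ and $l_r\le M^*\le h_r$, we have

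$$L_r\le\xi^{r+1}\le M^* .\tag{13}$$

Lemmas 3.5 and 3.7 give $\Delta_{r+1}\le(\kappa-1)(M^*-L_r)=o(t_r)=o(\Delta_{r-1})$. Hence $S_{r+1}=o(S_{r-1})=o(r)$, so the test also holds at step $r+1$ if $r$ is large.

It follows that (13) holds for all large $r$. The levels are then below $M^*$, and the first case of Lemma 3.7 applies. ∎

Theorem 3.6 needs no uniqueness of the solution or the multipliers, no strict complementarity and no second-order condition.

### 3.6. *A lower bound for all rules*

We now allow weights $w_i>0$ with $\sum_i w_i=1$. Let $U_w$ be obtained by multiplying the $i$th term of each sum in (1) by $w_i$. Equal weights give the same minimizers as $U$.

A *rule* chooses a level $\xi^r$ and weights $w^r$ deterministically, and then receives a minimizer $\phi^r$ of $U_{w^r}(\cdot,\xi^r)$. Its choice may depend on $m$, $p$, the points $\phi^0,\dots,\phi^{r-1}$, and the values and all derivatives of $f$ at those points. Algorithms 1, 2 and 3 are rules. We construct a problem in response to the choices of the rule, as is usual in the theory of optimal search (Gross and Johnson 1959, Wang *et al.* 2027).

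Put

$$\mu=m^{1/(p+1)},\qquad \beta=\frac{(\mu-1)^{1+1/p}}{(m-1)^{1/p}},\qquad \sigma=\frac{\alpha\beta}{\alpha+\beta}.$$

For given $\xi$ and $w$, let $c(y)$ be the value of $\xi+U_w$ at a point where $f=y$. The function $c$ is non-decreasing, and $c(x\mathbf 1)=x$ for all real $x$.

*Lemma* 3.8

For any $\xi$, $w$, $l$ and $D>0$, there is a vector $y$ with

$$l\mathbf 1\le y\le(l+D)\mathbf 1,\qquad \max_i y_i-c(y)\ge\sigma D .$$

*Proof*

By translating, scaling and renumbering, we may take $l=0$, $D=1$ and $w_1\le1/m$. We use $y=(a,0,\dots,0)$ with $0<a\le1$. Then $c(y)$ depends on $w$ only through $w_1$, and does not decrease with $w_1$. It is thus enough to treat equal weights. Put $\xi_0=\alpha/(\alpha+\beta)$.

If $\xi\le\xi_0$, take $a=1$. For $\xi\ge0$ we have $1-c(y)=\alpha(1-\xi)\ge\sigma$. For $\xi<0$, Minkowski's inequality gives $c(y)\le1/\kappa$, so $1-c(y)\ge\alpha\ge\sigma$.

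If $\xi>\xi_0$, put $s=((\mu-1)/(m-1))^{1/p}\in(0,1)$ and take $a=(1-s)\xi_0$. Then $c(y)=\xi-P(\xi\mathbf 1-y)$, where $P$ is the power mean of order $-p$. This mean is superadditive on positive vectors (Hardy *et al.* 1934), so

$$c(y)\le\xi_0-P(\xi_0\mathbf 1-y)=\xi_0-\xi_0\Bigl(\frac{s^{-p}+m-1}{m}\Bigr)^{-1/p}=\xi_0(1-s\mu).$$

Hence $a-c(y)\ge\xi_0s(\mu-1)=\xi_0\beta=\sigma$. ∎

*Theorem* 3.7

For every rule and every $0<\tau<\sigma$, there are a $C^\infty$ problem in one variable satisfying (*a*)–(*c*) and a choice of minimizers such that

$$E_r\ge(\sigma-\tau)\,\tau^{r-1}\qquad\text{for all }r\ge1 .$$

*Proof*

We construct vectors $y^r$ and nested intervals $J_r=[a_r,a_r+\tau^r]$. Start with $a_0=0$, $y^0=\mathbf 1$ and $\phi^0=x_0$, where $x_j=1/(j+1)$. Whenever $x_j$ is given to the rule, we report that $f=y^j$ there and that all derivatives vanish.

At step $r$ the rule chooses a level and weights, which define a function $c_r$. Let $y^r$ be given by Lemma 3.8 for the interval $J_{r-1}$, and put

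$$a_r=\max_i y_i^r-\sigma\tau^{r-1}.$$

Then

$$a_r\ge c_r(y^r)\ge a_{r-1},\qquad a_r+\tau^r=\max_i y_i^r-(\sigma-\tau)\tau^{r-1},\tag{14}$$

so $J_r\subset J_{r-1}$. We return the point $x_j$, where $j$ minimizes $c_r(y^j)$ over $0\le j\le r$.

Let $a_\infty$ be the common point of the intervals, and put $y^\infty=a_\infty\mathbf 1$. Lemma 3.4 gives a problem that agrees with all the reported data.

For $r<j\le\infty$ we have $y^j\ge a_r\mathbf 1$, so $c_r(y^j)\ge a_r\ge c_r(y^r)$. Each returned point is therefore a global minimizer for this problem.

By (14), $\max_i y_i^j\ge a_\infty+(\sigma-\tau)\tau^{j-1}$ for $j\ge1$. Also $\max_i y_i^0\ge\max_i y_i^1$. Thus $M^*=a_\infty$, and the bound on $E_r$ follows. ∎

*Theorem* 3.8

Let $\rho_{\rm opt}$ be the infimum of the worst-case factors of all rules. Then

$$\alpha/5\le\sigma\le\rho_{\rm opt}\le\alpha/2 .$$

Moreover $\rho_{\rm opt}/(\alpha/2)\to1$ as $m\to\infty$ with $p$ fixed, and also as $p\to\infty$ uniformly in $m$.

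*Proof*

Theorems 3.5 and 3.7 give $\sigma\le\rho_{\rm opt}\le\alpha/2$. We have

$$m-1=\mu^{p+1}-1\le(p+1)\mu^p(\mu-1),\qquad 1/\mu=(1-\alpha)^\theta\le1-\theta\alpha .$$

Hence

$$\beta\ge(1-1/\mu)(p+1)^{-1/p}\ge\theta(p+1)^{-1/p}\,\alpha .$$

The coefficient of $\alpha$ is at least $1/4$ and tends to one as $p\to\infty$. For fixed $p$, both $\alpha$ and $\beta$ tend to one as $m\to\infty$. The assertions now follow from $\sigma/\alpha=\beta/(\alpha+\beta)$. ∎

## 4. Example

Table 1 evaluates the constants for $p=2$.

| $m$ | One-step bound $\alpha$ | Algorithm 1, exact, $\rho$ | Algorithm 1, convex, $\rho_c$ | Algorithm 3, bound $\alpha/2$ | All rules, lower bound $\sigma$ |
|---|---|---|---|---|---|
| 2 | 0.293 | 0.192 | 0.106 | 0.146 | 0.091 |
| 3 | 0.423 | 0.275 | 0.170 | 0.211 | 0.139 |
| 100 | 0.900 | 0.731 | 0.647 | 0.450 | 0.393 |
| 10 000 | 0.990 | 0.938 | 0.915 | 0.495 | 0.480 |

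Table 1. Convergence factors for $p=2$.

For $m=10\,000$, Algorithm 1 needs in the worst case about 36 optimizations for each further decimal digit. Algorithm 3 needs asymptotically at most 3.3, and no rule can guarantee fewer than 3.1.

Problem 1 of Charalambous and Bandler is smooth and convex, with $m=3$. For $p=2$ they report the successive errors $0.35736$, $0.03608$, $0.00388$ and $0.00042$ with Algorithm 1. The ratios are $0.101$, $0.108$ and $0.108$, consistent with the bound $\rho_c=0.170$. By Theorem 3.6, Algorithm 3 either stops or converges quadratically on this problem.

## 5. Conclusions

When the subproblems are solved globally, the convergence theorems of Charalambous and Bandler hold with the exact worst-case factors $\rho$ and $\max(\rho,1-\lambda)$. Changing only the choice of level lowers the factor to at most $(1-m^{-1/p})/2$, and gives quadratic convergence on convex problems with locally Lipschitz gradients. Without convexity, no rule in the sense of §3.6 converges superlinearly on all $C^\infty$ problems.

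The results count least $p$th optimizations and do not measure the work inside each one. For finite $m$ and $p$ we have placed $\rho_{\rm opt}$ between $\sigma$ and $\alpha/2$, but have not determined its exact value.
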